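# The Worst-Case Strength of Vehicle Aggregation in the K-vehicles Windy Rural Postman Polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract**

The polyhedron of the Min-Max K-vehicles Windy Rural Postman Problem has been studied through inequalities for one vehicle, for the whole fleet, and for a subset of vehicles added together. We determine how far this approach can be taken. A relaxation is measured by its worst-case ratio over all graphs and all nonnegative linear costs, which may depend on the vehicle. For every $K\ge2$, we show that the single-vehicle inequalities have a ratio between $K$ and $24K$. This ratio remains exactly the same after adding every valid inequality whose $K$ vectors of traversal coefficients are linearly dependent. These include all aggregate, P-aggregate and lifted aggregate inequalities, and everything inherited from a fleet of $K-1$ vehicles. With $m$ required edges and $K$ unrestricted, the ratios before and after this addition are $\Theta(\log m)$ and $\Theta(\log m/\log\log m)$. Finally, optimization with vehicle-dependent costs is NP-hard to approximate within any factor smaller than $K$. Hence no family of inequalities with polynomial certificates has a ratio below $K$, unless NP = coNP.

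**Keywords:** Windy Rural Postman Problem, multivehicle, aggregate inequalities, worst-case ratio, inapproximability.

## 1 Introduction

In a windy graph, the cost of an edge depends on the direction in which it is traversed. The Windy Rural Postman Problem (WRPP) asks for a cheapest closed walk through a given set of required edges. In its min-max version with $K$ vehicles (MM K-WRPP), these edges are shared among $K$ walks from a depot and the longest walk is minimized.

Benavent, Corberán, Plana and Sanchis [5] formulated this problem and began the study of its polyhedron, $\mathrm{KWRPP}(G)$. In [6] they derived K-C and Honeycomb inequalities for one vehicle (*disaggregate*), for the sum of all the vehicles (*aggregate*) and for the sum of any subset (*P-aggregate*). They also found lifted aggregate inequalities, which divide the fleet into two groups, and proposed extending the scheme to other WRPP families. A branch-price-and-cut method was later given in [7].

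We bound what any such extension can achieve. Following Goemans [10], we compare a relaxation with the polyhedron over all nonnegative objective functions. Since each vehicle has its own variables, these objectives allow each vehicle its own costs. We define the *vehicle rank* of an inequality, which is at most 1 for all the valid inequalities in [5, 6] and at most $K$ in general. Our main result is that the inequalities of rank at most $K-1$, taken together, have the same worst-case ratio as the disaggregate ones, and that this ratio is at least $K$.

The closest results we know concern vertex cover in $K$-partite hypergraphs. Lovász [14] bounded its integrality gap by $K/2$, and Aharoni, Holzman and Krivelevich [1] showed that this is tight. Guruswami, Sachdeva and Saket [11] proved hardness $K/2-\varepsilon$ under the Unique Games Conjecture. Mizutani [15] recently extended the threshold $K/2$ to the allocation of items among $K$ agents with monotone submodular costs. The hypergraph problem embeds in ours, but these results concern the basic linear relaxation or give hardness at most $K/2$, and they give no gap for two vehicles. We reach the factor $K$, both against all inequalities of rank less than $K$ and as an NP-hardness result.

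Section 2 defines the relaxations and proves the upper bound. Section 3 contains the main result and a consequence for the MM K-WRPP after branching. Section 4 gives tight bounds in terms of the number of required edges, Section 5 treats arbitrary families of inequalities, and Section 6 concludes.

## 2 The K-vehicles polyhedron and its relaxations

Let $G=(V,E)$ be connected, with depot 1 and a set $E_R$ of $m$ required edges. As in [6], every vertex is incident with a required edge; our constructions respect this convention. Throughout, $K\ge2$. Variable $x^k_{ij}$ counts the traversals from $i$ to $j$ by vehicle $k$, and $y^k_e$ indicates whether $k$ services $e\in E_R$. We write $x^k(\delta(S))$ for the number of traversals, in either direction, of the cut defined by $S$. A *solution* is a nonnegative integer vector such that

$$\sum_k y^k_e=1\qquad \forall e\in E_R, \tag{1}$$

and, for every vehicle $k$,

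$$x^k_{ij}+x^k_{ji}\ge y^k_e\qquad \forall e=(i,j)\in E_R, \tag{2}$$

$$\sum_{j:(i,j)\in E}(x^k_{ij}-x^k_{ji})=0\qquad \forall i\in V, \tag{3}$$

$$x^k(\delta(S))\ge 2y^k_e\qquad \forall S\subseteq V\setminus\{1\},\ \forall e\in E_R \text{ with both ends in } S. \tag{4}$$

A nonnegative integer pair $(x^k,y^k)$ with $y^k$ binary that satisfies (2)–(4) is a *route*. It consists of a closed walk from the depot containing the serviced edges, possibly with additional cycles. The convex hull of the solutions is the polyhedron $\mathrm{KWRPP}(G)$ [5]. Adding a nonnegative circulation to any $x^k$ keeps a point in this polyhedron.

The *vehicle rank* of an inequality

$$\sum_k (a^kx^k+b^ky^k)\ge\beta \tag{5}$$

is the dimension of the span of $a^1,\dots,a^K$. No condition is placed on the $b^k$. We consider the following relaxations.

- $D(G)$ is defined by (1) and all valid inequalities involving a single vehicle. Equivalently, (1) holds and each $(x^k,y^k)$ is a convex combination of routes.
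- $R_r(G)$ is defined by all valid inequalities of vehicle rank at most $r$.

Thus $\mathrm{KWRPP}(G)\subseteq R_{K-1}(G)\subseteq\dots\subseteq R_1(G)\subseteq D(G)$.

**Note 1** Disaggregate, aggregate, P-aggregate and lifted aggregate inequalities have rank at most 1, whatever WRPP inequality they come from. If the fleet is divided into $r$ groups and an inequality for $r$ vehicles is applied to the group sums, the result has rank at most $r$.

For nonnegative costs $c=(c^1,\dots,c^K)$, let $z(G,c)$ be the minimum of $cx=\sum_k c^kx^k$ over $\mathrm{KWRPP}(G)$. The *worst-case ratio* of a relaxation is the least $\rho$ such that $z(G,c)\le\rho\,cx$ for all $G$, all $c\ge0$ and all points $(x,y)$ of the relaxation. We denote it by $\rho_D(K)$ for $D$ and by $\rho_r(K)$ for $R_r$.

The upper bound follows from standard threshold rounding and two known results.

- (Frank [8], Jackson [12]) In an Eulerian digraph, the arcs at a vertex $v$ can be paired, and each pair $(i,v),(v,j)$ replaced by $(i,j)$, without reducing the arc-connectivity between any two other vertices.
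- (Traub and Vygen [17]) Suppose that a nonnegative circulation in a digraph with nonnegative costs sends at least one unit out of every nonempty proper vertex set. Then some closed walk through all the vertices costs at most 22 times as much as the circulation.

**Theorem 1** *$\rho_D(K)\le 24K$.*

**Proof:** Consider the larger relaxation given by nonnegativity, (1)–(3), and the inequalities (4) for all required $e$ with *at least one* end in $S$. These are valid for every route. Let $(x,y)$ be an optimal vertex, which is rational. Put $E_k=\{e:y^k_e\ge1/K\}$. By (1), these sets cover $E_R$.

Fix $k$, and let $U$ consist of the depot and the ends of the edges in $E_k$. The circulation $u=Kx^k$ sends at least one unit each way across every cut that separates $U$. Scale it to an Eulerian multidigraph, split off the vertices outside $U$, and scale back. Each new arc represents a walk in $G$ and receives the cost of that walk. The second result now gives a closed walk through $U$ of cost at most $22c^ku$.

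By (2), $2u$ is at least 1 in some direction of each edge in $E_k$. By the integrality of circulations, some integer circulation of cost at most $2c^ku$ traverses all these edges. Its sum with the walk can service $E_k$ and costs at most $24Kc^kx^k$. ♦

The inequalities used in this proof can be separated by minimum cut computations.

## 3 Inequalities of vehicle rank less than K

### 3.1 Task systems

A *task system* $\mathcal S$ consists of connected windy graphs $H_1,\dots,H_K$ with nonnegative costs, which share only the depot, and a nonempty set of *tasks*. A task is a tuple $\tau=(\tau_1,\dots,\tau_K)$, where $\tau_k\neq1$ is a vertex of $H_k$.

A *walk* in $H_k$ will always be a closed walk from the depot, possibly trivial. Walks $W_1,\dots,W_K$ *cover* $\tau$ if $\tau_k\in W_k$ for some $k$. They form a *cover* if they cover every task, and $\mathrm{opt}(\mathcal S)$ is the least total cost of a cover. Let $T_k$ be the least cost of a walk through all the vertices of $H_k$, and let $T=\sum_kT_k$.

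Random walks $W_1,\dots,W_K$, always with finitely many possible values, form

- a *fractional cover* if $\sum_k\Pr(\tau_k\in W_k)\ge1$ for every task;
- an *$\eta$-cover* if they are jointly distributed and leave each task uncovered with probability at most $\eta$.

Their cost is the expected total cost.

We build a graph $G(\mathcal S)$ in which each edge is *open* to some vehicles and *closed* to the others.

(a) It contains each $H_k$, whose edges are non-required and open only to $k$.

(b) For each task $\tau$ there is a new required edge $e_\tau=(p_\tau,q_\tau)$, open to all vehicles. For each $k$ there is a non-required *link* $(\tau_k,p_\tau)$, open only to $k$. There is also a *bypass*, a new path of $K$ non-required edges from the depot to $p_\tau$. Its $j$-th edge is closed to vehicle $j$ and open to all the others.

(c) Every vertex $v\ne1$ of an $H_k$, and every inner vertex $v$ of a bypass, is joined to the depot by a new path of two required edges. This path is open only to vehicle $k+1$ (cyclically) if $v\in H_k$, and only to vehicle $K$ if $v$ is on a bypass.

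The paths in (c) serve only to make every vertex incident with a required edge. Vehicle $k$ pays the given costs in $H_k$, nothing on its other open edges, and $T+1$ in either direction on its closed edges. Call these costs $c$.

Let $Z^k$ be the circulation that traverses, once in each direction, every edge outside $H_k$ that is open to $k$. It has cost zero. Let $\chi(W)$ be the traversal vector of a walk $W$.

**Lemma 1** *$z(G(\mathcal S),c)=\mathrm{opt}(\mathcal S)$. Moreover, every cover gives a solution in which vehicle $k$ pays the cost of $W_k$.*

**Proof:** With traversals $\chi(W_k)+Z^k$, vehicle $k$ can service its paths in (c) and every $e_\tau$ with $\tau_k\in W_k$. This proves the second statement.

Since $\mathrm{opt}(\mathcal S)\le T$, an optimal solution uses only open edges. In the subgraph open to $k$, each link $(\tau_k,p_\tau)$ is a bridge. Beyond it lie only $e_\tau$ and the last $K-k$ edges of the bypass. The remaining open edges outside $H_k$ form a subgraph that meets $H_k$ only at the depot. Thus deleting the edges outside $H_k$ from the closed walk of vehicle $k$ leaves a walk in $H_k$. This walk visits $\tau_k$ whenever $k$ services $e_\tau$, so we obtain a cover of no greater cost. ♦

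No vehicle can cross a bypass on open edges. The next lemma shows that inequalities of low rank fail to detect this.

**Lemma 2** *Let $W_k$ be random walks with expected costs $C_k$.*

*(i) If they form a fractional cover, then $R_1(G(\mathcal S))$ contains a point in which vehicle $k$ pays $C_k$.*

*(ii) If they form an $\eta$-cover with $0<\eta\le1/K$, then $R_{K-1}(G(\mathcal S))$ contains a point in which vehicle $k$ pays at most $C_k+K\eta T_k$.*

*Both points use only open edges.*

**Proof:** The edges in (c) are always serviced by the vehicle to which they are open. We write $y^k_\tau$ for $y^k_{e_\tau}$.

Let $w^j$ be the circulation that traverses the $j$-th edge of every bypass once in each direction. For a set $J$ of vehicles, define

$$Z^k_J=Z^k+w^k\quad(k\in J),\qquad Z^k_J=Z^k-\sum_{j\in J}w^j\quad(k\notin J).$$

These are nonnegative integer circulations. With traversals $\chi(W_k)+Z^k_J$, a vehicle in $J$ can service every $e_\tau$, through the bypass. A vehicle outside $J$ can still service $e_\tau$ when $\tau_k\in W_k$.

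Say that $y$ is *$J$-realizable* if the tasks can be assigned at random, jointly with the walks, so that $k$ receives $\tau$ with probability $y^k_\tau$, and a vehicle $k\notin J$ receives $\tau$ only when $\tau_k\in W_k$. In that case, taking expectations gives

$$\big(\mathbb E\chi(W_k)+Z^k_J,\ y^k\big)_{k=1}^K\in\mathrm{KWRPP}(G(\mathcal S)). \tag{6}$$

(i) Put $x^k=\mathbb E\chi(W_k)+Z^k$, and choose $0\le y^k_\tau\le\Pr(\tau_k\in W_k)$ with $\sum_ky^k_\tau=1$. Let (5) be valid and of rank at most 1. Then there are a vehicle $i$ and numbers $\lambda_j\in[-1,1]$ with $a^j=\lambda_ja^i$ for all $j$. Let $J$ contain all the vehicles except $i$.

The vector $y$ is $J$-realizable. Indeed, give $\tau$ to $i$ on an event of probability $y^i_\tau$ contained in $\{\tau_i\in W_i\}$, and otherwise to $j\in J$ with probability proportional to $y^j_\tau$. Now set

$$\hat x^j=x^j+w^j\quad(j\in J),\qquad \hat x^i=x^i-\sum_{j\in J}\lambda_jw^j .$$

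The left side of (5) has the same value at $(\hat x,y)$ as at $(x,y)$. Also, $(\hat x,y)$ is the point (6) with the nonnegative circulation $\sum_{j\in J}(1-\lambda_j)w^j$ added to vehicle $i$. Therefore (5) holds at $(x,y)$.

(ii) With probability $\alpha=K\eta$, independently of the walks, replace all of them by cheapest walks through all the vertices of their graphs. Use these modified walks in (6) and in the definition $x^k=\mathbb E\chi(W_k)+Z^k$. The cost bound follows.

Fix a task $\tau$. For the original walks, let $\pi_k$ be the probability that $k$ is the first index with $\tau_k\in W_k$. Let $\pi_0\le\eta$ be the probability that there is no such index. Put

$$\sigma=(1-\alpha)\pi_0+\alpha,\qquad y^k_\tau=(1-\alpha)\pi_k+\sigma/K .$$

This $y$ is $\{j\}$-realizable for every $j$. When the walks are not replaced, give $\tau$ to the first vehicle covering it, or to $j$ if there is none. When they are replaced, any vehicle can receive $\tau$. Divide the probability $\alpha$ of this event by giving $\sigma/K$ to each $k\ne j$ and the rest to $j$. The rest is

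$$\sigma/K-(1-\alpha)\pi_0\ \ge\ \alpha/K-\eta=0 .$$

Let (5) be valid and of rank less than $K$. Choose a linear relation $\sum_k\lambda_ka^k=0$, scaled so that $\lambda_j=1$ for some $j$ and $|\lambda_k|\le1$ for all $k$. Replacing each $x^k$ by $x^k+\lambda_kw^j$ does not change the left side of (5). The result is the point (6) for $J=\{j\}$, with $(1+\lambda_k)w^j\ge0$ added to each vehicle $k\ne j$. Hence (5) holds at $(x,y)$. ♦

### 3.2 Equality of the worst-case ratios

We first transfer an arbitrary point of $D(G)$ to a task system.

**Lemma 3** *Given $G$, $c\ge0$, $(x,y)\in D(G)$ and $\varepsilon>0$, there is a task system $\mathcal S$ with $\mathrm{opt}(\mathcal S)\ge z(G,c)-\varepsilon$ and a fractional cover of cost at most $cx$.*

**Proof:** Let $H_k$ be a copy of $G$ with costs $c^k$, in which each required edge is divided into $n\ge2$ segments that share its costs equally. For each required edge $e$, take as tasks all tuples consisting of one inner vertex of $e$ from each copy.

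Write $(x^k,y^k)$ as the expectation of a random route, and let $W_k$ be the closed walk of that route at the depot. By (1), these walks form a fractional cover. Its cost is at most $cx$.

In any cover, for each required edge $e=(i,j)$ some vehicle $k$ visits all the inner vertices of $e$, since otherwise a task is uncovered. Its walk misses at most one segment of $e$. Add that segment in both directions, at cost $(c^k_{ij}+c^k_{ji})/n$. For large $n$, all these additions cost at most $\varepsilon$.

Now consider any vehicle and any divided edge. The number of forward traversals minus the number of backward traversals is the same on all its segments. Replace the counts on all the segments by those of a least used segment. This preserves (3) and the connections among the original vertices, and does not increase the cost. An edge all of whose segments were used is still traversed. We obtain a solution on $G$, so $z(G,c)\le\mathrm{opt}(\mathcal S)+\varepsilon$. ♦

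In a fractional cover, each task can be covered with certainty by a suitable coupling of the walks, but the coupling depends on the task. Lemma 2(ii) needs one coupling for all the tasks. We obtain it, with a small error, from a product construction. The concentration argument is that of the blowing-up lemma [2], and it is related to the use of Frankl–Rödl graphs in vertex cover lower bounds [9].

**Lemma 4** *Let $\mathcal S$ have a fractional cover with expected costs $C_k$, and let $0<\varepsilon,\eta<1$. There is a task system $\mathcal S'$ with the same values $T_k$, with $\mathrm{opt}(\mathcal S')\ge(1-\varepsilon)\mathrm{opt}(\mathcal S)$, and with an $\eta$-cover of expected costs $C_k$.*

**Proof:** Let $\mu_k$ be the distribution of $W_k$ and $\Omega_k$ its support. Put $\gamma=\varepsilon\,2^{-\max_k|V(H_k)|}$, and choose an integer $n\ge K^2/(\gamma\eta^2)$.

For each sequence of walks $s=(s_1,\dots,s_n)\in\Omega_k^n$, take a copy of $H_k$ with its costs multiplied by the product probability $\mu_k^n(s)$. Join these copies at the depot to form $H'_k$. The multipliers add up to 1, so $T_k$ is unchanged.

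Given a task $\tau$ and sequences $s^1,\dots,s^K$, call an index $i$ *bad* if the walks $s^1_i,\dots,s^K_i$ do not cover $\tau$. Whenever at most $\eta n$ indices are bad, create a task whose $k$-th vertex is $\tau_k$ in copy $s^k$.

Choose one index $i$ uniformly at random, and let each vehicle perform the walk $s_i$ in each of its copies $s$. By the definition of the tasks, this is an $\eta$-cover. Vehicle $k$ pays $C_k$ for every choice of $i$.

Now take any cover of $\mathcal S'$. Let $A_k(s)\subseteq V(H_k)$ be the set visited by vehicle $k$ in copy $s$. Call a set $A$ *frequent* for $k$ if $\mu_k^n\{s:A_k(s)=A\}\ge\gamma$. The sequences whose sets are not frequent have total probability at most $\varepsilon$.

Let $f_k(A)$ be the least cost of a walk in $H_k$ that visits $A$, and let $A_k$ minimize $f_k$ among the frequent sets. Vehicle $k$ pays at least $(1-\varepsilon)f_k(A_k)$. It therefore suffices to prove that every task $\tau$ of $\mathcal S$ has $\tau_k\in A_k$ for some $k$.

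Fix $\tau$. The events $\{\tau_k\in W_k\}$ have probabilities adding up to at least 1. By placing them as consecutive arcs on a circle of length 1, we can couple the distributions $\mu_k$ so that $\tau$ is always covered. Take $n$ independent samples of this coupling. They give sequences $t^1,\dots,t^K$ with no bad index, where $t^k$ has distribution $\mu_k^n$.

Let $d_k$ be the Hamming distance from $t^k$ to $B_k=\{s:A_k(s)=A_k\}$. Changing one coordinate changes $d_k$ by at most 1, so $\mathrm{Var}(d_k)\le n$ by the Efron–Stein inequality. Since $d_k=0$ with probability at least $\gamma$, we have $\gamma(\mathbb Ed_k)^2\le\mathrm{Var}(d_k)\le n$. Thus

$$\mathbb E\sum_kd_k\le K\sqrt{n/\gamma}\le\eta n .$$

Hence, for some outcome, there are sequences $s^k\in B_k$ that differ from the $t^k$ in at most $\eta n$ positions in total. They have at most $\eta n$ bad indices, so they define a task of $\mathcal S'$. This task is covered, which means that $\tau_k\in A_k(s^k)=A_k$ for some $k$. ♦

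**Theorem 2** *For every $K\ge2$, $\ \rho_{K-1}(K)=\dots=\rho_1(K)=\rho_D(K)$.*

**Proof:** The inclusions of Section 2 give $\rho_{K-1}(K)\le\dots\le\rho_D(K)$, and these numbers are finite by Theorem 1. Take $G$, $c\ge0$ and $(x,y)\in D(G)$. Apply Lemmas 3 and 4, and then Lemmas 1 and 2(ii) to $\mathcal S'$. For $0<\varepsilon<1$ and $0<\eta\le 1/K$ we get

$$(1-\varepsilon)\big(z(G,c)-\varepsilon\big)\le\rho_{K-1}(K)\,(cx+K\eta T),$$

where $T$ does not depend on $\eta$. Let $\eta\to0$ and then $\varepsilon\to0$. This gives $\rho_D(K)\le\rho_{K-1}(K)$. ♦

### 3.3 Layered systems and the lower bound

Given an integer $N\ge1$ and disjoint nonempty sets $L_1,\dots,L_\ell$, the corresponding *layered graph* has the depot, vertices $h_0,\dots,h_\ell$, and the vertices of the layers $L_i$. Its edges, written in the forward direction, are $(1,h_0)$, $(h_\ell,1)$, and $(h_{i-1},v),(v,h_i)$ for each $v\in L_i$. Going forward costs $1/N$ on $(1,h_0)$ and nothing elsewhere. Going backward on any edge costs $\max_i|L_i|/N$.

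A forward walk is a sequence of passes. Each pass costs $1/N$ and visits one freely chosen vertex of each layer. A single backward step costs as much as visiting all the layers completely. So the least cost of visiting a set $A$ of layer vertices is

$$\frac1N\max_i|A\cap L_i| . \tag{7}$$

**Theorem 3** *For every $K\ge2$, the common ratio in Theorem 2 is at least $K$.*

**Proof:** Take an integer $q\ge K^2$ and $N=q!$. Each $H_k$ is a layered graph with layers $L_a$ of size $Nq/a$, for $a=1,\dots,q$. The tasks are all tuples with $\tau_k\in L_{a_k}$ and $\sum_ka_k\ge q$.

Let each vehicle make $N$ passes and visit a uniformly random set of $N$ vertices in each layer. It pays 1 and visits each vertex of $L_a$ with probability $a/q$. This is a fractional cover of cost $K$.

Consider a cover with costs $t_k$ and $\sum_kt_k<K^2$. Let $a_k$ be the largest $a\le q$ with $q/a>t_k$, which exists because $t_k<q$. By (7), vehicle $k$ misses a vertex of $L_{a_k}$. These missed vertices cannot form a task, so $\sum_ka_k<q$. In particular $a_k<q$, and hence $t_k\ge q/(a_k+1)$. By the Cauchy–Schwarz inequality,

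$$\sum_kt_k\ \ge\ \frac{qK^2}{\sum_k(a_k+1)}\ \ge\ \frac{qK^2}{q+K}.$$

Thus $\mathrm{opt}(\mathcal S)\ge qK^2/(q+K)$. Apply Lemmas 1 and 2(i) and let $q\to\infty$. ♦

The same factor appears with identical vehicles and the min-max objective once traversal variables have been fixed by branching.

**Corollary 1** *For every $K\ge2$ and $\varepsilon>0$, there are an MM K-WRPP instance, with costs common to all vehicles, and a set of $x$ variables with the following property. When these variables are fixed to zero, the min-max bound over $R_{K-1}(G)$ is at most $1+\varepsilon$, while the bound over $\mathrm{KWRPP}(G)$ is at least $K-\varepsilon$.*

**Proof:** Apply Lemma 4 to the system of Theorem 3. Choose the parameters so that $\mathrm{opt}(\mathcal S')\ge K(K-\varepsilon)$, $\eta\le1/K$ and $K\eta T\le\varepsilon$. In $G(\mathcal S')$, give all the vehicles the costs of $H'_k$ on $H'_k$, for each $k$, and zero costs elsewhere. Fix to zero the variables of each vehicle on its closed edges. Lemma 2(ii) gives the first bound.

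A point of the polyhedron that respects the fixings is a convex combination of solutions that respect them. By Lemma 1 its total cost is at least $\mathrm{opt}(\mathcal S')$, so some vehicle pays at least $K-\varepsilon$. ♦

**Note 2** The fixings are needed. With common costs and no further constraints, symmetry shows that the min-max bound over $\mathrm{KWRPP}(G)$ is the WRPP optimum divided by $K$, and aggregate inequalities already attain it. Our results also concern only inequalities valid for the whole polyhedron. They do not cover the max-length constraints of [6], which may cut off feasible solutions.

## 4 Bounds in terms of the number of required edges

The graphs of Lemma 4 are very large. The next theorem shows that a ratio of order $K$ for $R_{K-1}$ requires $m\ge K^{\Omega(K)}$.

**Theorem 4** *Over all $K\ge2$ and all graphs with at most $m$ required edges, the worst-case ratios of $D$ and $R_1$ are $\Theta(\log m)$, and that of $R_{K-1}$ is $\Theta(\log m/\log\log m)$. For each $K$, the ratio of $R_{K-1}$ on these graphs is at most $3+\log_Km$.*

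**Proof:** Suppose that a random $K$-tuple of routes has expected cost at most $C$ and leaves each required edge unserviced with probability at most $p\le1/2$. Superimpose independent samples until every required edge is serviced, keeping one service per edge. The expected number of samples is at most

$$\sum_{t\ge0}\min\{1,mp^t\}\le3+\log_{1/p}m .$$

By Wald's identity, $z(G,c)\le(3+\log_{1/p}m)\,C$.

For $(x,y)\in D(G)$, sample the routes of the vehicles independently. An edge $e$ is missed with probability $\prod_k(1-y^k_e)\le\exp(-1)$. So the ratios of $D$ and $R_1$ are at most $3+\ln m$.

A point $(x,y)\in R_{K-1}(G)$ satisfies, for each $j$, all the valid inequalities with $a^j=0$. These describe the projection of the polyhedron that deletes $x^j$. Hence some random solution has expectation $(x,y)$ in all coordinates outside $x^j$. Choose $j$ uniformly, sample that solution, and leave vehicle $j$ idle. The expected cost is at most $cx$, and $e$ is missed with probability $\sum_jy^j_e/K=1/K$. This gives the bound $3+\log_Km$. Together with Theorem 1, the ratio is at most

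$$\min\{24K,\ 3+\log_Km\}=O(\log m/\log\log m).$$

For the lower bounds, let $H_k$ be a path $1,u_k,v_k$ whose edges have symmetric costs $1/2$ and $K/2$, respectively. For each set $U$ of $\lfloor K/2\rfloor$ vehicles, create the task with $\tau_k=v_k$ for $k\in U$ and $\tau_k=u_k$ otherwise. A cover must visit some $v_k$ or more than $K/2$ of the $u_k$. Thus $\mathrm{opt}(\mathcal S)>K/2$. Also $T=K(K+1)$, and $G(\mathcal S)$ has

$$(2K-1)\binom{K}{\lfloor K/2\rfloor}+4K\le4^K$$

required edges.

Visiting each $u_k$ with probability $2/K$ is a fractional cover of cost 2. By Lemma 2(i), the ratios of $R_1$ and $D$ are at least $K/4$.

Alternatively, draw $s=\lceil3\log_2K\rceil$ vehicles independently and uniformly, and let each vehicle $k$ drawn visit $u_k$. This is a $K^{-3}$-cover of cost at most $s$. Lemma 2(ii) gives a point of $R_{K-1}$ of cost at most $s+2$, so its ratio is at least $K/(2s+4)$. Taking $K=\lfloor\log_4m\rfloor$ completes the proof. ♦

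**Note 3** The constructions in Lemmas 1–4 preserve symmetric costs. Hence Theorem 2 also holds when only costs with $c^k_{ij}=c^k_{ji}$ are allowed. By the example above, the common ratio is then at least $K/4$.

## 5 Arbitrary families of inequalities

One could try to overcome Theorem 3 with inequalities of rank $K$. We show that this meets a complexity obstacle at the same factor.

We use the Label Cover theorem [3, 16]. An instance consists of a bipartite graph $(U,U',F)$ and a map $\pi_f:A\to B$ for each edge $f=(u,v)$, with $u\in U$ and $v\in U'$. A labelling gives each $u$ a label in $A$ and each $v$ a label in $B$. It satisfies $f$ if $\pi_f$ maps the label of $u$ to that of $v$. For every $\zeta>0$, there are fixed finite sets $A,B$ for which it is NP-hard to distinguish fully satisfiable instances from those in which no labelling satisfies a fraction $\zeta$ of the edges.

Our reduction follows the usual long code scheme, as in [4, 11]. The layers enforce packing constraints, and the labels are recovered from their duals.

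**Theorem 5** *For every fixed $K\ge2$ and $0<\varepsilon<1$, given $G$ and vehicle-dependent costs $c\ge0$, it is NP-hard to distinguish between the following cases.*

1. *There is a solution in which every vehicle pays at most 1.*
2. *Every solution has total cost greater than $K^2-\varepsilon$.*

*Consequently, with vehicle-dependent costs, both the total cost and the maximum cost are NP-hard to approximate within any constant smaller than $K$.*

**Proof:** By Lemma 1 it suffices to work with task systems. Set

$$\gamma=\frac{\varepsilon}{4K^4},\qquad\theta=\frac{\gamma^2}{2K},\qquad\zeta=\frac{\theta\gamma}{K}.$$

Take a Label Cover instance for this $\zeta$, and fix an integer $N\ge 2^{\max\{|A|,|B|\}}\cdot2K/\varepsilon$.

*Construction.* Associate vehicle 1 with all the nodes of $U$, and each other vehicle with all the nodes of $U'$. Let $w$ be a node associated with $k$, and let $\Lambda\in\{A,B\}$ be its label set. Consider every list of $K^2N$ subsets of $\Lambda$ in which each label belongs to at most $N$ terms. Repetitions and empty sets are allowed. For each such list, the layered graph $H_k$ has one layer, with one vertex per term. The vertex of a term $X$ is called an *occurrence* of $(w,X)$. Every subset of $\Lambda$ has an occurrence.

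For each edge $f=(u,v)$ and each ordered partition $(Y_1,\dots,Y_K)$ of $B$, with empty parts allowed, create all the tasks in which

- $\tau_1$ is an occurrence of $(u,\pi_f^{-1}(Y_1))$ in $H_1$, and
- $\tau_k$ is an occurrence of $(v,Y_k)$ in $H_k$, for each $k\ge2$.

Since $K,N,A,B$ are fixed, the construction has polynomial size.

*Satisfiable instances.* Let each vehicle visit the occurrences of those $(w,X)$ for which $X$ contains the label of $w$. There are at most $N$ of them in each layer, so by (7) each vehicle pays at most 1. The label of $v$ belongs to some $Y_k$, and if $k=1$ then the label of $u$ belongs to $\pi_f^{-1}(Y_1)$. Thus every task is covered.

*Weights from a cheap cover.* Suppose that a cover has costs $t_k$ with $\sum_kt_k\le K^2-\varepsilon$. Say that $k$ *accepts* $X$ at $w$ if it visits all the occurrences of $(w,X)$. For each edge and partition, at least one of the $K$ sets listed above is accepted. Otherwise, their unvisited occurrences would form an uncovered task.

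Fix $k$ and $w$. A list of accepted sets that uses each label at most $N$ times has at most $t_kN$ terms. Indeed, a longer list could be truncated, or padded with empty sets, to length $K^2N$. Since $t_k<K^2$, this would give a layer with more than $t_kN$ visited vertices, contrary to (7). In particular, the empty set is not accepted.

Consider the linear program, over the accepted sets $X$,

$$\max\Big\{\sum_X\xi_X:\ \xi\ge0,\ \ \sum_{X\ni a}\xi_X\le1\ \ \forall a\in\Lambda\Big\}.$$

Listing each $X$ exactly $\lfloor N\xi_X\rfloor$ times shows that its value is at most $t_k+2^{|\Lambda|}/N\le s_k$, where $s_k=t_k+\varepsilon/(2K)$. By duality, there are nonnegative weights on $\Lambda$, of total at most $s_k$, that give every accepted set weight at least 1. Raise their total to $s_k$ and normalize. We obtain a probability distribution $p^k_w$ with

$$p^k_w(X)\ge1/s_k\qquad\text{for every accepted }X. \tag{8}$$

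Since $\sum_ks_k\le K^2-\varepsilon/2$, the Cauchy–Schwarz inequality gives $\big(\sum_j1/s_j\big)^{-1}\le1-\varepsilon/(2K^2)$. Put $q_k=(1/s_k)/\sum_j(1/s_j)$. These numbers add up to 1 and, because $s_k\le K^2$,

$$q_k\le1/s_k-2\gamma . \tag{9}$$

*Agreement along an edge.* Fix $f=(u,v)$. Let $p_1$ be the image of $p^1_u$ under $\pi_f$, and let $p_k=p^k_v$ for $k\ge2$. We claim that

$$\sum_{k\ge2}\sum_{b\in B}p_1(b)p_k(b)>\theta\gamma . \tag{10}$$

Suppose not. Let $B_1$ contain the labels $b$ with $p_k(b)\ge\theta$ for some $k\ge2$. Let $B_2$ contain the labels outside $B_1$ with $p_1(b)\ge\theta$. Then $p_1(B_1)\le\gamma$ and $p_2(B_2)\le\gamma$.

Place $B_1$ in $Y_1$ and $B_2$ in $Y_2$. Place each remaining label independently, choosing $Y_k$ with probability $q_k$. Each of these labels has $p_k$-weight below $\theta$, for every $k$. So the $p_k$-weight that they contribute to $Y_k$ has mean at most $q_k$ and variance at most $\theta$. By Chebyshev's inequality, it reaches $q_k+\gamma$ with probability at most $\theta/\gamma^2=1/(2K)$.

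Hence some partition has $p_k(Y_k)<q_k+2\gamma$ for all $k$. By (8) and (9), none of its $K$ sets is accepted. This contradiction proves (10).

*Labelling.* Label each $u\in U$ according to $p^1_u$. Independently, for each $v\in U'$, choose $k\in\{2,\dots,K\}$ uniformly and label $v$ according to $p^k_v$. By (10), every edge is satisfied with probability greater than $\theta\gamma/(K-1)>\zeta$. So some labelling satisfies more than a fraction $\zeta$ of the edges. Instances with no such labelling therefore fall in case 2. ♦

**Note 4** The factor $K$ is exact for task systems with layered graphs and tasks on layer vertices. Minimize $\sum_kt_k$ over nonnegative vertex values that add up to at least 1 on each task and to at most $Nt_k$ on each layer of $H_k$. By (7), visiting the vertices of value at least $1/K$ is a $K$-approximation.

Say that a family of valid inequalities *has polynomial certificates* if its members have encoding length polynomial in the size of $G$ and membership in the family is in NP. The following consequence uses the argument of Karp and Papadimitriou [13].

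**Corollary 2** *Fix $K\ge2$. If a family of inequalities valid for $\mathrm{KWRPP}(G)$ has polynomial certificates and worst-case ratio $\rho<K$, then NP = coNP.*

**Proof:** Choose $0<\varepsilon<1$ with $(K^2-\varepsilon)/\rho>K$. In case 2 of Theorem 5, the family gives a lower bound greater than $K$ on the total cost. By linear programming duality, a subfamily with no more members than there are variables gives the same bound. This subfamily, with its membership certificates, can be checked in polynomial time. In case 1 no such subfamily exists, since the inequalities are valid. Thus the complement of an NP-hard problem is in NP. ♦

## 6 Conclusions and future research directions

We have shown that, for each fleet size and with vehicle-dependent costs, aggregation leaves the worst-case ratio of the disaggregate inequalities unchanged. This remains true even if a complete description for $K-1$ vehicles is available. The ratio is at least $K$, and a relaxation separable by minimum cuts already achieves $24K$. Unless NP = coNP, no family with polynomial certificates can improve on that guarantee by more than a constant factor. These are worst-case statements, and they are compatible with the computational gains reported in [6].

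We have not determined the exact value of $\rho_D(K)$ between $K$ and $24K$. By Theorem 2, it can be studied with single-vehicle inequalities alone. It would also be useful to find explicit facets of rank $K$ that cut off the points of Lemma 2, and to test whether they help at the deeper nodes of a branch-and-cut tree.
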